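# A TREE OF PÓLYA URNS FROM ONE UNIFORM SAMPLE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Place a Pólya urn, with one ball of each of two labels, at every vertex of the infinite binary tree. Mauldin and Williams proved that successive passes down the tree yield an exchangeable sequence in $[0,1]$ whose limiting empirical distribution has the standard Dubins–Freedman law. We give a short proof in which no joint probability is evaluated. Uniform points are dropped into the intervals of the Dubins–Freedman construction, and the gaps they leave serve as the balls of the urns. As an application, the variance $1/40$ of the first moment is recovered from one linear equation.

## 1. INTRODUCTION

Attach to each finite word $\sigma$ in the letters 0 and 1, the empty word included, an urn holding one ball labelled 0 and one labelled 1. A *pass* starts at the empty word. On reaching $\sigma$, it draws a ball at random from the urn there, returns it together with a new ball bearing the same label $e$, and moves on to $\sigma e$. Passes are made one after another, and the urns are never reset. If the $n$th pass draws the labels $e_{n,1},e_{n,2},\dots$, put

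$$Z_n=0.e_{n,1}e_{n,2}e_{n,3}\cdots$$

in base 2. Write $Z=(Z_n)_{n\ge1}$, and let $\mu$ be the underlying probability measure.

Dubins and Freedman (1967) constructed a random distribution function $h$ on $[0,1]$ by repeated cutting. Begin with the *cell* $J_\varnothing=[0,1)$. Given the cells $J_\sigma$ of level $k$, that is, those with $\sigma\in\{0,1\}^k$, choose independently in each of them a uniformly distributed *cut* $C_\sigma$. It divides $J_\sigma$ into two half-open intervals, $J_{\sigma0}$ on the left and $J_{\sigma1}$ on the right. Almost surely there is a unique increasing homeomorphism $h$ of $[0,1]$ such that

$$h\big([0.\sigma,\ 0.\sigma+2^{-k})\big)=J_\sigma\qquad(k\ge0,\ \sigma\in\{0,1\}^k).\tag{1}$$

(The reason is recalled at the end of §2.) Thus $h(1/2)$ is the first cut, $h(1/4)$ and $h(3/4)$ are the next two, and so on. Let $P$ be the law of $h$ on the space $M$ of distribution functions on $[0,1]$.

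The main theorem of Mauldin and Williams (1990) has three parts. The sequence $Z$ is exchangeable. The only probability measure $Q$ on $M$ for which

$$\mu(Z\in A)=\int_M g^*(A)\,dQ(g)\qquad\text{for all Borel }A\subset[0,1]^{\mathbb N}\tag{R}$$

is $P$, where $g^*$ denotes the law of an i.i.d. sequence with distribution function $g$. Finally, the empirical distribution functions of $Z$ converge almost surely to a limit with law $P$.

Their proof computes the probabilities of dyadic boxes on the two sides of (R) by separate inductions, using de Finetti's theorem and an amalgamation formula along the way. Mauldin, Sudderth and Williams (1992) extended the result to general Pólya trees. The shortest earlier argument known to us is the method of independent urns, used by Pemantle (1988) and set out in Lemmas 1 and 2 of Sabot and Tournier (2017). There one computes the probability of a string of draws from one urn and matches it with a beta integral. One then replaces every urn by a coin of independent random bias and reassembles the passes from the tosses. To obtain the present theorem, one identifies the biases with the ratios $|J_{\sigma0}|/|J_\sigma|$. That method also handles arbitrary positive initial weights, which we do not consider.

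The proof below needs no product formula, beta integral or coins, and it assumes no theorem about Pólya's urn or about exchangeable sequences. We take one i.i.d. uniform sequence $(U_n)$, independent of $h$, and observe that the digits of the numbers $h^{-1}(U_n)$ obey the rules of the urns. This rests only on the fact that all orderings of finitely many i.i.d. uniform points are equally likely.

For a single urn the device is old. Comparing uniform points with a uniform cut is the billiard experiment of Bayes (1763); see also Gnedin (2026, §5.1). Evans, Grübel and Wakolbinger (2012, §1) read the slots of a random ordering as balls in order to find Pólya urns in the binary search tree, and theirs is the argument closest to ours. What we add is the observation that the Dubins–Freedman cuts, together with a single sample, carry out Bayes's experiment at every vertex at once, and that this yields the whole theorem.

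## 2. RESULTS

Recall that a sequence is *exchangeable* if permuting finitely many of its terms does not change its law.

**Theorem 1.** *The urn sequence $Z$ is exchangeable.*

We first note that the draws may be made one level at a time. Fix $N$, and write the labels of the first $N$ passes as the rows of a table. The probability that its first $K$ columns take prescribed values is a product with one factor for each entry, namely the proportion of the prescribed label in the urn being used. For an entry of column $k+1$, that urn is named by the first $k$ entries $\sigma$ of its row. Its contents are determined by the entries in column $k+1$ of the earlier rows that begin with $\sigma$. Grouping the factors by columns, we see that the law of the table is determined by the following rule, for $k=0,1,2,\dots$.

> (U) Given the first $k$ columns, the next entries of the rows that begin with $\sigma$, read from top to bottom, are distributed as successive draws from a Pólya urn started with one 0 and one 1. These draws are independent for different $\sigma\in\{0,1\}^k$.

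**Lemma 2.** *Let $h$ have law $P$, and let $U_1,U_2,\dots$ be i.i.d., uniform on $[0,1)$ and independent of $h$. Put $X_n=h^{-1}(U_n)$. Then $X=(X_n)_{n\ge1}$ has the same law as $Z$.*

*Proof.* It suffices to check (U), for each $N$, for the table of binary digits of $X_1,\dots,X_N$. (For dyadic rationals take the terminating expansion.) By (1), the expansion of $X_n$ begins with $\sigma$ exactly when $U_n\in J_\sigma$. Its next digit is then 0 if $U_n<C_\sigma$, and 1 otherwise.

Condition on the cells of level $k$ and on the first $k$ columns. Once the cells are given, the columns merely confine each of $U_1,\dots,U_N$ to a specified cell. So these points and the cuts $C_\sigma$, $\sigma\in\{0,1\}^k$, are conditionally independent, each uniform on its own cell. In particular, different cells are independent, and *within a cell, the cut and the sample points are i.i.d.*

Now insert the sample points of $J_\sigma$ in order of their indices. The cut and the first $m$ points divide $J_\sigma$ into $m+2$ gaps. Call each gap a ball, labelled 0 if it lies to the left of the cut and 1 if it lies to the right. At the start there is one ball of each label. After three points, for example, the cell may look like this:

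$$\big[\quad 0\quad\bullet\quad 0\quad\bullet\quad 0\quad C_\sigma\quad 1\quad\bullet\quad 1\quad\big).$$

All orderings of the cut and the points are equally likely. Hence, given the relative order of the cut and the first $m$ points (which determines the $m$ digits already produced), the next point is equally likely to fall in each of the $m+2$ gaps. Its digit is the label of that gap, and it splits that gap into two gaps with the same label. This is Pólya's rule.

The conditional law just found for column $k+1$ does not involve the endpoints of the cells. It is therefore also the conditional law given the first $k$ columns alone, which proves (U). $\square$

Permuting the $U_n$ permutes the $X_n$ and leaves the joint law of $h$ and $(U_n)$ unchanged. This proves Theorem 1.

Next, $X_n\le s$ if and only if $U_n\le h(s)$. Given $h$, the $X_n$ are therefore i.i.d. with distribution function $h$. By Lemma 2, (R) holds with $Q=P$.

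Uniqueness and convergence are obtained together. For $z\in[0,1]^{\mathbb N}$, let $L(z)\in M$ be the uniform limit of the functions $s\mapsto\#\{i\le n:z_i\le s\}/n$, when that limit exists. Both $L$ and its domain are Borel, since by right continuity only rational $s$ need be examined. The Glivenko–Cantelli theorem states that, for every $g\in M$, we have $L(z)=g$ for $g^*$-almost every $z$. So if $Q$ satisfies (R) and $D\subset M$ is Borel, the choice $A=L^{-1}(D)$ gives

$$\mu\big(L(Z)\text{ exists and belongs to }D\big)=Q(D).\tag{2}$$

The left side does not depend on $Q$, and we obtain

**Theorem 3.** *The Dubins–Freedman measure $P$ is the unique probability measure on $M$ satisfying* (R).

Equation (2) with $Q=P$, first for $D=M$ and then for general $D$, also gives

**Theorem 3a.** *With $\mu$-probability one, $\#\{i\le n:Z_i\le s\}/n$ converges as $n\to\infty$, uniformly in $s\in[0,1]$. The limiting random distribution function has law $P$.*

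*Remark.* For completeness, we recall why the construction of $P$ produces a homeomorphism. Define $h(0.\sigma)$ to be the left endpoint of $J_\sigma$, and put $h(1)=1$. Almost surely every cut is interior to its cell, so $h$ is strictly increasing on the dyadic rationals. A uniform cut of an interval of length $\ell$ leaves two pieces whose squared lengths have expected sum $2\ell^2/3$. Hence

$$E\max_{\sigma\in\{0,1\}^k}|J_\sigma|^2\le E\sum_{\sigma\in\{0,1\}^k}|J_\sigma|^2=(2/3)^k.$$

The maximum decreases with $k$, so it tends to 0 almost surely. The values of $h$ are then dense in $[0,1]$, and $h$ extends uniquely to an increasing homeomorphism satisfying (1).

## 3. APPLICATION

Mauldin and Williams found the following value by integrating against the joint density of $Z_1$ and $Z_2$. It can also be read off from the first two draws at the root.

**Theorem 4.** *If $h$ has law $P$, then $\int_0^1x\,dh(x)$ has variance $1/40$.*

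*Proof.* Call the variance $v$. Given $h$, the variables $X_1$ and $X_2$ are independent with mean $\int_0^1x\,dh(x)$, so Lemma 2 gives $v=\operatorname{Cov}(Z_1,Z_2)$. A pass through unused urns draws independent fair digits. Thus $Z_1$ is uniform, and by Theorem 1 so is $Z_2$. Each has variance $1/12$, whence

$$d:=E(Z_1-Z_2)^2=\tfrac16-2v.$$

With probability $2/3$, the first two passes draw the same label at the root. They then make the first two passes through one unused subtree, so the conditional mean of $(Z_1-Z_2)^2$ is $d/4$.

Otherwise they enter disjoint unused subtrees. Then $|Z_1-Z_2|=(1+V-V')/2$, with $V$ and $V'$ independent and uniform on $[0,1]$, and the conditional mean is $(1+\frac16)/4=7/24$. Therefore

$$d=\frac23\cdot\frac d4+\frac13\cdot\frac7{24}.$$

This gives $d=7/60$ and $v=1/12-7/120=1/40$. $\square$
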